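\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof. }}{\hfill$\square$\medskip}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}

\begin{document}

\begin{center}
{\Large A Weyl law for the Riccati equation and the limits of finite rank
approximation in noncoercive $H^\infty$-control}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract. We study how far the approximating technique of \cite{GM}
can be improved when the main operator is $m$-accretive but not coercive. The
obstruction is a number $m$ which measures the undamped absolutely continuous
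spectrum seen by the observation. If the quadratic coefficient of the Riccati
equation is at most $gI$ modulo a compact operator, the singular values of
every nonnegative solution satisfy $\liminf ks_k\ge m/g$, however smooth the
observation is. For a class of systems which we call regular, $ks_k\to m/g$
when the coefficient is uniformly positive and equals $gI$ modulo a compact
operator. For regular systems with identity input operators and an added
damping $\mu$, the best attenuation achievable with $N$ actuators tends to
$(1-e^{-2\tau/m})^{-1/2}$ as $\mu\to0$ and $\mu N\to\tau$. In a shear flow
example with viscosity $\omega$, we find the corresponding exact limit in the
regime $N\sim\nu\omega^{-1/3}$.

\medskip
Keywords: $H^\infty$-control, Riccati equation, finite rank feedback,
eigenvalue asymptotics, absolutely continuous spectrum

\medskip
MSC 2020: 93B36, 93B52, 47A62, 47B06

\section{Introduction}

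The feedback which solves the $H^\infty$-control problem for an infinite
dimensional system is built from the solution $P$ to an algebraic Riccati
equation (see \cite{vK}), and in practice it is replaced by an operator of
finite rank. Convergence of such approximations was proved in \cite{IM}, and
the choice of the actuators was studied in \cite{KM}; see also \cite{TZ} for
the role of their number in a finite dimensional design problem. The speed of
any finite rank approximation of $P$ is limited by its singular values. For
analytic semigroups and finite rank data, these are known to decay
exponentially in $\sqrt k$ for Lyapunov and linear quadratic Riccati equations
\cite{GK,Op,St}. Sufficient conditions for the linear quadratic feedback to be
nuclear or Hilbert-Schmidt, some of which do not need analyticity, are given
in \cite{CMS}. These are upper bounds. Examples of slow decay are discussed in
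\cite{Op,St}, but we know of no general lower bound or asymptotic formula.

The paper \cite{GM} truncates an expansion of $P$ after $N$ terms and
estimates the errors by the tail $\varepsilon_N=\sum_{k>N}s_k(P)^2$. If the
main operator $A$ is only nonnegative, it is first replaced by $A+\omega J$,
with $J$ coercive. The coefficients of the expansion are then bounded in terms
of the observation, uniformly in $\omega$ (\cite[(3.2)]{GM}). This suggests
that few terms should suffice for a smooth observation, even as coercivity is
lost. We show that this fails whenever the observation sees undamped
absolutely continuous spectrum, and we compute the optimal constants for a
class of such systems.

The paper is organized as follows. In Section 2 we prove, for every
$m$-accretive $A$, a lower bound which gives
$\liminf N\varepsilon_N\ge(m/g)^2$, with $m$ and $g$ as in the abstract. It is
attained for regular systems, under the stated condition on the quadratic
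coefficient (Theorem \ref{weyl}). Sections 3 and 4 concern the performance,
for disturbance and control entering through the identity. Theorem \ref{damp}
gives, for regular systems with a small damping, the limit of the best level
that any controller with $N$ actuators can reach. Theorem \ref{trunc} shows
that truncation along the eigenvectors of $P$ uses nearly the least possible
number of terms, at levels close to $1$. In Section 4 the viscous
regularization of \cite{GM} is treated in an example, again with the exact
limit.

Several ideas come from elsewhere. The count behind $m$ is the time-bandwidth
principle of Landau and Pollak \cite{LP,La}. The integral of the spectral
multiplicity also appears in Voiculescu's formula for the trace class
quasicentral modulus (see \cite[Section 7]{Vo}). The unitary limit of a
contraction semigroup is taken from \cite{NF}, and Lemma \ref{dual} is a dual
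form of the classical game argument (see \cite{vK}), proved here for
completeness.

\subsection{Notation and some definitions}

Hilbert spaces are complex and separable. A real system can be complexified
without changing the singular values of $P$. We write $\|\cdot\|_2$ for the
norm of $L^2(0,\infty;X)$ and $\Pi_E$ for the orthogonal projection on $E$.
The letter $c$ stands for various positive constants. For a bounded operator
$P$ we set
\[
s_k(P)=\inf\{\|P-R\|;\ \rank R<k\}.
\]
If $P\ge0$ these numbers obey the min-max principle. If $P$ is also compact,
they are its eigenvalues in decreasing order.

Throughout, $A$ is $m$-accretive in $H$, that is, $-A$ generates a contraction
semigroup, and $C_1\in L(H,Z)$. We put $S(t)=e^{-tA^*}$ and attach two numbers
to the pair $(A,C_1)$.

By the dilation theorem \cite{NF}, there is a strongly continuous unitary
group $\U(t)$ on a space $\K\supset H$ with $S(t)=\Pi_H\U(t)|_H$ for $t\ge0$.
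For $x\in H$ and $t\ge s\ge0$,
\[
\|\U(-t)S(t)x-\U(-s)S(s)x\|^2=\|S(s)x\|^2-\|S(t)x\|^2 .
\]
Hence $\Omega x=\lim_{t\to\infty}\U(-t)S(t)x$ exists, and
$\Omega S(t)=\U(t)\Omega$. Let $\K_0$ be the closed span of the vectors
$\U(t)\Omega C_1^*\zeta$, $t\in\mathbb R$, $\zeta\in Z$. The absolutely
continuous part of $\U(t)|_{\K_0}$ is equivalent to multiplication by
$e^{it\lambda}$ on a sum $\bigoplus_jL^2(\Sigma_j)$, where
$\Sigma_j\subset\mathbb R$ are measurable. We define
\begin{equation}
m=\frac1{2\pi}\sum_j|\Sigma_j|\in[0,\infty].
\end{equation}
If $A$ is coercive, then $\Omega=0$ and $m=0$. If $A$ is skew-adjoint, then
$\Omega=I$, and $2\pi m$ is the length, counted with multiplicity, of the
absolutely continuous spectrum of $A$ on the observable subspace. For
instance, $m=\infty$ for $A=\partial_x$ in $L^2(\mathbb R)$ and any injective
$C_1$.

Next, let $n(T,\delta)$ be the least dimension of a closed subspace
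$E\subset H$ such that
\begin{equation}\label{E}
\|(I-\Pi_E)S(t)C_1^*\|\le\delta/T\quad\text{for }0\le t\le T,
\end{equation}
and let $d=\sup_{\delta>0}\limsup_{T\to\infty}n(T,\delta)/T$. We shall see
that $m\le d$.

\begin{definition}
The pair $(A,C_1)$ is called regular if $0<m=d<\infty$.
\end{definition}

Lemma \ref{reg} and Theorem \ref{ex} provide regular pairs.

\subsection{The control problem and the Riccati equation}

We consider the system
\begin{equation}\label{sys}
y'+Ay=B_1w+B_2u,\qquad z=(C_1y,u),
\end{equation}
with bounded $B_1,B_2$. A controller attains the level $\gamma$ if
$\|z\|_2\le\gamma\|w\|_2$ for all $w$, when $y(0)=0$. The associated Riccati
equation is
\begin{equation}\label{ric}
A^*P+PA+P\Gamma P=C_1^*C_1,\qquad
\Gamma=B_2B_2^*-\gamma^{-2}B_1B_1^* .
\end{equation}
By a solution we mean a bounded $P=P^*\ge0$ such that
$2\re(Ay,Py)+(\Gamma Py,Py)=\|C_1y\|^2$ for all $y\in D(A)$.

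Two comments on \cite{GM} are needed, although none of its results is used
below. First, hypothesis (1.13) there asks that $\Gamma$ be both
Hilbert-Schmidt and uniformly positive, which forces $\dim H<\infty$. Our
lower bound applies whichever of the two requirements is kept. Second, the
coefficients (2.4) and (3.1) there solve only the diagonal entries of
(\ref{ric}) in the eigenbasis of $J$. In general they are not the eigenvalues
of $P$, as Section 4 illustrates.

We shall use two identities. Let $y$ be the mild solution to $y'+Ay=v$,
$y(0)=y_0$, with $v$ locally square integrable. If $P$ solves (\ref{ric}),
then
\begin{equation}\label{en}
(Py(T),y(T))-(Py_0,y_0)=\int_0^T\!\big[(\Gamma Py,Py)-\|C_1y\|^2
+2\re(v,Py)\big]dt .
\end{equation}
This follows by differentiation for classical solutions and by density in
general. For $f\in L^2(0,\infty;Z)$ with bounded support we define the adjoint
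state
\[
p_f(t)=\int_t^\infty S(s-t)C_1^*f(s)\,ds .
\]
By Fubini's theorem,
\begin{equation}\label{du}
\int_0^\infty(C_1y,f)\,dt=(y_0,p_f(0))+\int_0^\infty(v,p_f)\,dt .
\end{equation}

\section{The eigenvalues in the noncoercive case}

All our lower bounds rest on the next lemma. It says that the adjoint system
can emit nearly $m$ almost orthonormal waves per unit of time, and that these
waves do not decay.

\begin{lemma}\label{pack}
Let $0<m'<m$ and $0<\eta<1/3$. After enlarging $\K$ and extending $\U$, there
exist $\ell,L>0$, an integer $q\ge m'\ell$, vectors $\phi_i\in\K$ and
functions $h_i\in L^2(0,L;Z)$, $1\le i\le q$, with the following properties.
The family $\{\U(n\ell)\phi_i;\ n\in\mathbb Z,\ i\le q\}$ is orthonormal, and
the vectors $\psi_i=\int_0^LS(s)C_1^*h_i(s)ds$ satisfy
\begin{equation}\label{close}
\|S(t)\psi_i-\U(t)\phi_i\|\le\eta\quad\text{for all }t\ge0 .
\end{equation}
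Moreover, if $\Pi$ is an orthogonal projection of rank at most $N$ and
$\beta\ge0$ is nonincreasing on $[0,\infty)$, then
\begin{equation}\label{bath}
\sum_{i=1}^q\int_0^\infty\beta(t)\|\Pi\,\U(t)\phi_i\|^2dt
\le q\int_0^{N/m'}\beta(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
We add $\bigoplus_jL^2(\mathbb R\setminus\Sigma_j)$ to $\K$, so that $\K$
contains $\bigoplus_jL^2(\mathbb R)$, on which $\U(t)=e^{it\lambda}$. Call a
pair $(j,I)$ good if $I$ is a dyadic interval and
$|I\setminus\Sigma_j|\le(\eta/3)^2|I|$. By the Lebesgue density theorem,
almost every point of $\Sigma_j$ lies in a good interval of every sufficiently
small dyadic length. By Fatou's lemma, for some such length $2\pi/\ell$ we can
select $q\ge m'\ell$ good pairs. For the $i$-th pair, let $\phi_i^0$ be
$|I|^{-1/2}1_I$ in the $j$-th copy of $L^2(\mathbb R)$. The vectors
$\U(n\ell)\phi_i^0$ are orthonormal, and $\phi_i^0$ is within $\eta/3$ of
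$\K_0$.

The vectors $\int_{\mathbb R}\U(s)\Omega C_1^*h(s)ds$, with $h\in L^2$ of
compact support, are dense in $\K_0$. We choose $h_i^0$ so that this vector is
within $2\eta/3$ of $\phi_i^0$. Take $t_1$ such that all $h_i^0(\cdot-t_1)$
are supported in $(0,\infty)$, and put
$x_i=\int_0^\infty S(s)C_1^*h_i^0(s-t_1)ds$. Then
$\|\Omega x_i-\U(t_1)\phi_i^0\|\le2\eta/3$. By the definition of $\Omega$,
there is $t_2\ge0$ with $\|S(t)x_i-\U(t)\Omega x_i\|\le\eta/3$ for
$t\ge t_2$. Thus $h_i=h_i^0(\cdot-t_1-t_2)$ and
$\phi_i=\U(t_1+t_2)\phi_i^0$ satisfy (\ref{close}).

Finally, let $b(t)=\sum_i\|\Pi\,\U(t)\phi_i\|^2$, so that $0\le b\le q$.
Bessel's inequality gives $\sum_nb(t+n\ell)\le N$, hence
$\int_0^\infty b\le N\ell\le qN/m'$. Under these constraints $\int\beta b$ is
largest for $b=q1_{[0,N/m']}$, which proves (\ref{bath}).
\end{proof}

The functions $h_i$ are always extended by zero outside $(0,L)$.

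\begin{theorem}\label{weyl}
Let $\Gamma$ be bounded and selfadjoint, and let $g>0$.

(a) If $\Gamma\le gI+R$ with $R$ compact and selfadjoint, then every solution
to (\ref{ric}) satisfies $\liminf_{k\to\infty}ks_k(P)\ge m/g$.

(b) If $\Gamma\ge g_0I$ for some $g_0>0$, then (\ref{ric}) has a solution. If
also $\Gamma^{-1}\le g^{-1}I+R$ with $R$ compact and selfadjoint, then every
solution satisfies $\limsup_{k\to\infty}ks_k(P)\le d/g$.

(c) If $(A,C_1)$ is regular, $\Gamma\ge g_0I$ with $g_0>0$, and $\Gamma-gI$ is
compact, then every solution satisfies
\[
\lim_{k\to\infty}ks_k(P)=\frac mg,\qquad
\lim_{N\to\infty}N\varepsilon_N=\frac{m^2}{g^2}.
\]
\end{theorem}

\begin{proof}
(a) We may assume $m>0$. Given $\epsilon>0$, there are $\kappa\ge0$ and a
finite rank orthogonal projection $\Pi$ with
$\Gamma\le G:=(g+\epsilon)I+\kappa\Pi$. Let $y'+Ay=-GPy$, $y(0)=y_0$. By
(\ref{en}) and $P\ge0$,
\[
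\|C_1y\|_2^2+\|G^{1/2}Py\|_2^2\le(Py_0,y_0).
\]
Together with (\ref{du}), this gives, for every $f$ with bounded support,
\begin{equation}\label{low}
|(y_0,p_f(0))|^2\le(Py_0,y_0)\big(\|f\|_2^2+(g+\epsilon)\|p_f\|_2^2
+\kappa\|\Pi p_f\|_2^2\big).
\end{equation}

We apply Lemma \ref{pack}, take a large integer $M$, and set $T=M\ell$. For
$a=(a_{ni})\in\mathbb C^{qM}$, where $0\le n<M$ and $i\le q$, let
\[
f_a(t)=\sum a_{ni}h_i(t-n\ell),\qquad
r_a(t)=\sum a_{ni}1_{[0,n\ell]}(t)\,\U(n\ell-t)\phi_i,
\]
and let $p_a$ be the adjoint state of $f_a$. The supports of the terms of
$f_a$ have bounded overlap, so $\|f_a\|_2^2\le c\|a\|^2$. Here and below $c$
does not depend on $M$. By orthonormality, $\|r_a(0)\|=\|a\|$ and
$\|r_a\|_2^2\le T\|a\|^2$. Consider the linear map
\[
\mathcal Ea=\big(p_a(0)-r_a(0),\ T^{-1/2}(p_a-r_a),\ T^{-1/2}\Pi r_a\big)
\]
with values in $\K\oplus L^2(0,\infty;\K)\oplus L^2(0,\infty;\K)$. If $a$ is
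the coordinate vector of index $(n,i)$, then $p_a(t)=S(n\ell-t)\psi_i$ for
$t\le n\ell$. Also, $p_a$ is bounded by $c$ on $[n\ell,n\ell+L]$ and vanishes
afterwards. By (\ref{close}), and by (\ref{bath}) with $\beta=1$,
\[
\|\mathcal Ea\|^2\le2\eta^2+c/T\le3\eta^2
\]
for $M$ large. Hence the squared Hilbert-Schmidt norm of $\mathcal E$ is at
most $3\eta^2qM$, and at most $3\eta qM$ of its singular values exceed
$\sqrt\eta$. On a subspace of dimension at least $(1-3\eta)qM$ we therefore
have
\[
\|p_a(0)\|\ge(1-\sqrt\eta)\|a\|,\quad
\|p_a\|_2\le(1+\sqrt\eta)\sqrt T\|a\|,\quad
\|\Pi p_a\|_2\le2\sqrt{\eta T}\|a\| .
\]
The corresponding vectors $y_0=p_a(0)$ form a subspace of $H$ of the same
dimension. By (\ref{low}) and the min-max principle,
\[
s_k(P)\ge\frac{(1-\sqrt\eta)^2}
{c+T\big[(g+\epsilon)(1+\sqrt\eta)^2+4\kappa\eta\big]}
\qquad\text{if }k\le(1-3\eta)qM .
\]
For each large $k$ we take the least such $M$. Then
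$k/T\to(1-3\eta)q/\ell\ge(1-3\eta)m'$. We let $k\to\infty$, then $\eta\to0$,
and finally $\epsilon\to0$ and $m'\to m$.

(b) The pair $(-A,\Gamma^{1/2})$ is exponentially stabilizable, because
$\Gamma^{1/2}$ is invertible. So the linear quadratic cost operator exists and
solves (\ref{ric}), see \cite[Section 6.2]{CZ}.

Now let $P$ be any solution, and assume $d<\infty$. If $y'+Ay=v$ and $y(T)=0$,
completing the square in (\ref{en}) gives
\begin{equation}\label{up}
(Py_0,y_0)\le\int_0^T\big[\|C_1y\|^2+(\Gamma^{-1}v,v)\big]dt .
\end{equation}
We take $y=(1-t/T)e^{-tA}y_0$, for which $v=-T^{-1}e^{-tA}y_0$. If $y_0$ is
orthogonal to the space $E$ in (\ref{E}), the first term contributes at most
$\delta^2\|y_0\|^2/T$. For the second term, write
$\Gamma^{-1}\le(g^{-1}+\epsilon)I+\kappa\Pi$ with $\Pi$ a finite rank
projection. The nonnegative operator $\kappa T^{-1}\int_0^TS(t)\Pi S(t)^*dt$
has trace at most $\kappa\rank\Pi$. It is therefore at most $\epsilon$ on a
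subspace of codimension at most $k_0=\kappa\rank\Pi/\epsilon$. Consequently,
\[
s_k(P)\le(g^{-1}+2\epsilon+\delta^2)/T\qquad\text{if }k>n(T,\delta)+k_0 .
\]
For $d'>d$ and $k$ large we may take $T=k/d'$. Then we let
$\epsilon,\delta\to0$ and $d'\to d$.

(c) This follows from (a) and (b), since $\Gamma^{-1}-g^{-1}I$ is compact.
\end{proof}

Taking $\Gamma=I$ we get $m\le d$. Part (a) needs no sign condition on
$\Gamma$. It shows that, if $m>0$, no solution is of trace class, and that
arbitrary operators $R_N$ of rank at most $N$ satisfy
\[
\liminf_{N\to\infty}N\|P-R_N\|\ge m/g,\qquad
\liminf_{N\to\infty}N\|P-R_N\|_{H.S.}^2\ge m^2/g^2 .
\]
If $\Gamma$ is Hilbert-Schmidt, every $g>0$ is allowed, so $ks_k(P)\to\infty$
when $m>0$. No upper bound in terms of $m$ alone is possible: for $A=0$ and
$\Gamma=I$ we have $m=0$ and $P=(C_1^*C_1)^{1/2}$.

\begin{lemma}\label{reg}
Let $A$ be skew-adjoint and let $C_1$ have finite rank $r$. If the spectrum
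$\Sigma$ of $-iA$ on $\K_0$ is bounded, then $d\le r|\Sigma|/2\pi$. In
particular, the pair is regular if, in addition, $|\Sigma|>0$ and the
absolutely continuous multiplicity on $\K_0$ equals $r$ a.e.\ on $\Sigma$.
\end{lemma}

\begin{proof}
We cover $\Sigma$ by finitely many disjoint open intervals $I_l$ of total
length at most $|\Sigma|+\epsilon$. Choose $\chi_l\in C_c^\infty(I_l)$ equal
to $1$ on $\Sigma\cap I_l$, and expand $\chi_l(\lambda)e^{it\lambda}$ on $I_l$
along the functions $e^{i\xi\lambda}$, $\xi\in(2\pi/|I_l|)\mathbb Z$. The
coefficients are $O(|\xi-t|^{-3})$. If we keep only
$\xi\in[-\epsilon T,(1+\epsilon)T]$, the uniform error is $O(T^{-2})$ for
$0\le t\le T$. By the spectral theorem, for $T$ large (\ref{E}) holds for the
span of the corresponding vectors $1_{I_l}(-iA)e^{\xi A}C_1^*\zeta$. Its
dimension is at most $r(1+2\epsilon)(|\Sigma|+\epsilon)T/2\pi+c$.
\end{proof}

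For a scalar observation $C_1y=(y,x)$, the hypotheses say that the spectral
measure of $x$ has compact support of positive length, and that its absolutely
continuous density is positive a.e.\ there. The limit in Theorem
\ref{weyl}(c) then depends on $x$ only through this support.

\section{The number of actuators}

Slow approximation of $P$ does not by itself exclude a good controller of
small rank, so we now turn to the performance. From here on $B_1=B_2=I$. We
consider
\begin{equation}\label{sys2}
y'+\A y=w+u,\qquad y(0)=0,\qquad z=(C_1y,u),
\end{equation}
where the $m$-accretive operator $\A$ is $A$ or a regularization of it.
Adjoint states are now taken with respect to $\A$, while $m$, $d$ and $S(t)$
still refer to $A$.

\begin{definition}
A subspace $E\subset H$ attains the level $\gamma$ if for every
$w\in L^2(0,\infty;H)$ there is $u\in L^2(0,\infty;E)$ with
$\|z\|_2\le\gamma\|w\|_2$. We denote by $\gamma_N(\A)\in[0,\infty]$ the
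infimum of the levels attained by subspaces of dimension at most $N$.
\end{definition}

The control may be nonlinear and may anticipate $w$. Thus a lower bound for
$\gamma_N$ applies to every controller with $N$ actuators, and in particular
to every feedback of rank $N$. By the next lemma, if $e^{-t\A}$ is
exponentially stable, $\gamma_N(\A)$ is also the infimum over stabilizing
feedback operators of rank at most $N$.

\begin{lemma}\label{dual}
Let $\dim E<\infty$. If $E$ attains the level $\gamma_0$, then
\begin{equation}\label{obs}
\|p_f\|_2^2\le\gamma_0^2\big(\|f\|_2^2+\|\Pi_Ep_f\|_2^2\big)
\end{equation}
for all $f$ with bounded support. Conversely, let (\ref{obs}) hold and let
$e^{-t\A}$ be exponentially stable. Then every $\gamma>\gamma_0$ is attained
by an exponentially stabilizing feedback $F\in L(H,E)$.
\end{lemma}

\begin{proof}
For $w=p_f$, identity (\ref{du}) gives
\[
\|p_f\|_2^2=\int_0^\infty\big[(C_1y,f)-(u,\Pi_Ep_f)\big]dt
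\le\gamma_0\|p_f\|_2\big(\|f\|_2^2+\|\Pi_Ep_f\|_2^2\big)^{1/2},
\]
which proves (\ref{obs}).

For the converse, exponential stability makes the maps $\mathcal Lf=p_f$ and
$\Psi y_0=C_1e^{-t\A}y_0$ bounded into $L^2$. So (\ref{du}) and (\ref{obs})
extend to all $f,v\in L^2$, and $\Psi^*f=p_f(0)$. Let $G=\Pi_E-\gamma^{-2}I$.
By (\ref{obs}),
\[
\mathcal M:=I+\mathcal L^*G\mathcal L\ge(1-\gamma_0^2/\gamma^2)I,
\]
and we set $X=\Psi^*\mathcal M^{-1}\Psi\ge0$.

Given $y_0$ and $f$, let $y'+\A y=-Gp_f$, $y(0)=y_0$. Then
$C_1y=\Psi y_0-\mathcal L^*G\mathcal Lf$, so $C_1y=f$ if and only if
$f=\mathcal M^{-1}\Psi y_0$. We take this $f$, for which $p_f(0)=Xy_0$. The
relation $C_1y=f$ is preserved by time shifts, hence $p_f(t)=Xy(t)$ for all
$t\ge0$. Thus $y'=-(\A+GX)y$, and (\ref{du}) yields
\[
(Xy(t),y(t))=\int_t^\infty\big[\|C_1y\|^2+(GXy,Xy)\big]ds .
\]
Differentiating at $t=0$ for $y_0\in D(\A)$, we see that $X$ solves
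(\ref{ric}) with $\A,G$ in place of $A,\Gamma$.

Let $F=-\Pi_EX$. For the closed loop system, (\ref{en}) with $v=w+Fy$ gives
\[
\int_0^T\|z\|^2dt\le(Xy_0,y_0)+\gamma^2\int_0^T\|w\|^2dt .
\]
So $F$ attains $\gamma$. For $w=0$ we get $Fy\in L^2$, hence $y\in L^2$, and
exponential stability follows from Datko's theorem \cite{Da}.
\end{proof}

The following consequence of (\ref{obs}) will also be used in Section 4.

\begin{lemma}\label{test}
With the notation of Lemma \ref{pack}, let $\beta>0$ be nonincreasing, let
$t_0>0$, and put $B=\int_0^{t_0}\beta$. Suppose that $f_1,\dots,f_q$ have
bounded supports, and that their adjoint states satisfy
$\|f_i\|_2^2+\int_{t_0}^\infty\|p_i\|^2dt\le c_0$ and
\begin{equation}\label{prof}
\|p_i(t_0-s)-\beta(s)^{1/2}\U(s)\phi_i\|\le2\eta\beta(s)^{1/2},
\qquad0\le s\le t_0 .
\end{equation}
Then
\[
\frac{(1-2\eta)^2}{\gamma_N(\A)^2}\le\frac{c_0}B+
\bigg[\Big(\frac1B\int_0^{N/m'}\beta\Big)^{1/2}+2\eta\bigg]^2 .
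\]
\end{lemma}

\begin{proof}
Let $E$ attain $\gamma_0$, with $\dim E\le N$, and sum (\ref{obs}) over the
$f_i$. The left side is at least $(1-2\eta)^2qB$. By (\ref{prof}),
(\ref{bath}) and the triangle inequality,
\[
\Big(\sum_i\int_0^{t_0}\|\Pi_Ep_i\|^2dt\Big)^{1/2}
\le\Big(q\int_0^{N/m'}\beta\Big)^{1/2}+2\eta(qB)^{1/2}.
\]
It remains to divide by $\gamma_0^2qB$ and take the infimum over $\gamma_0$.
\end{proof}

\begin{theorem}\label{damp}
Let $\mu\to0^+$ and $N\to\infty$, with $\mu N\to\tau\in(0,\infty)$.

(a) If $m>0$, then $\limsup\gamma_N(A+\mu I)^{-2}\le1-e^{-2\tau/m}$. Moreover,
$\gamma_N(A)=\infty$ for every $N$.

(b) If $0<d<\infty$, then $\liminf\gamma_N(A+\mu I)^{-2}\ge1-e^{-2\tau/d}$.

\noindent In particular, for a regular pair,
\[
\gamma_N(A+\mu I)\to\big(1-e^{-2\tau/m}\big)^{-1/2}.
\]
\end{theorem}

\begin{proof}
(a) Let $0\le\mu\le1$ and $f_i(t)=e^{\mu(t-t_0)}h_i(t-t_0)$. Then
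$p_i(t_0-s)=e^{-\mu s}S(s)\psi_i$ for $0\le s\le t_0$. By (\ref{close}), Lemma
\ref{test} applies with $\beta(s)=e^{-2\mu s}$ and with $c_0$ independent of
$\mu$ and $t_0$. Letting $t_0\to\infty$ we obtain, also for $\mu=0$,
\[
(1-2\eta)^2\gamma_N(A+\mu I)^{-2}\le2\mu c_0+
\big[(1-e^{-2\mu N/m'})^{1/2}+2\eta\big]^2 .
\]
We pass to the limit in $\mu,N$, or we take $\mu=0$. Then we let $\eta\to0$
and $m'\to m$.

(b) Fix $d'>d$ and $0<\delta<1$, and put $T=N/d'$. For $N$ large there is $E$
satisfying (\ref{E}), with $\dim E\le N$. Every adjoint state satisfies
\[
p(t)=\int_0^Te^{-\mu s}S(s)C_1^*f(t+s)\,ds+e^{-\mu T}S(T)p(t+T).
\]
Hence, by the Minkowski and Cauchy-Schwarz inequalities,
\[
\|(I-\Pi_E)p\|_2^2\le\big(\delta\|f\|_2+e^{-\mu T}\|p\|_2\big)^2
\le\|f\|_2^2+\frac{e^{-2\mu T}}{1-\delta^2}\|p\|_2^2 .
\]
For small $\delta$ this is (\ref{obs}) with
$\gamma_0^{-2}=1-e^{-2\mu T}/(1-\delta^2)>0$. We apply Lemma \ref{dual}, pass
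to the limit, and let $\delta\to0$ and $d'\to d$.
\end{proof}

We compare this optimum with the truncation proposed in \cite{GM}, performed
along the eigenvectors of $P$.

\begin{theorem}\label{trunc}
Let $0<d<\infty$, let $\mu,N$ be as in Theorem \ref{damp}, and let
$\gamma>\coth(\tau/d)$. Let $P$ solve (\ref{ric}) with $A+\mu I$ in place of
$A$ and $\Gamma=(1-\gamma^{-2})I$. Then $P$ is compact. If $P_N$ retains its
$N$ largest eigenvalues, then for $\mu$ small the feedback $u=-P_Ny$ is
exponentially stabilizing and attains the level $\gamma$ in (\ref{sys2}) with
$\A=A+\mu I$.
\end{theorem}

\begin{proof}
Let $g=1-\gamma^{-2}$. In (\ref{up}), written for $A+\mu I$, we take
\[
y=\alpha(t)e^{-\mu t}e^{-tA}y_0,\qquad
\alpha(t)=\frac{e^{2\mu T}-e^{2\mu t}}{e^{2\mu T}-1},
\]
with $y_0$ orthogonal to the space in (\ref{E}). This gives
\[
s_{n(T,\delta)+1}(P)\le\frac{\delta^2}T+\frac{2\mu}{g(e^{2\mu T}-1)}
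=\frac{\delta^2}T+\frac\mu g\big(\coth\mu T-1\big).
\]
Letting $T\to\infty$ shows that $P$ is compact. Now take $T=N/d'$, with $d'>d$
close to $d$ and $\delta$ small. For $\mu$ small we get
\[
s_{N+1}(P)\le\sigma:=\mu(\gamma-1)/g=\mu\gamma^2/(\gamma+1).
\]

Put $X=P+\gamma\sigma I$. By (\ref{en}) and the accretivity of $A$, the closed
loop system satisfies, in integrated form,
\[
\frac d{dt}(Xy,y)+\|z\|^2-\gamma^2\|w\|^2\le(Ry,y),
\]
where $R=gP^2+\gamma^{-2}X^2+P_N^2-2XP_N-2\mu\gamma\sigma I$. Note that
$2\mu\gamma\sigma=2\sigma^2(1+1/\gamma)$. On an eigenvector of $P$ with
eigenvalue $s\ge0$, the operator $R$ is multiplication by
\[
\begin{cases}
s^2-\sigma^2+2\sigma(s-\sigma)/\gamma,&\text{if the eigenvector is discarded},\\
2s\sigma(1/\gamma-\gamma)-\sigma^2(1+2/\gamma),&\text{if it is retained}.
\end{cases}
\]
Both values are nonpositive, because $s\le\sigma$ in the first case and
$\gamma>1$. So the level $\gamma$ is attained. Since $P_N\ge0$, the closed
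loop semigroup has norm at most $e^{-\mu t}$.
\end{proof}

Thus, for a regular pair and a fixed $\gamma>1$, the least number of actuators
and a number of terms sufficient for the truncation are, as $\mu\to0$,
\[
\frac{m+o(1)}{2\mu}\log\frac{\gamma^2}{\gamma^2-1}
\qquad\text{and}\qquad
\frac{m+o(1)}{2\mu}\log\frac{\gamma+1}{\gamma-1},
\]
respectively. The ratio of the two logarithms tends to $1$ as $\gamma\to1$. We
do not claim that the second count is sharp for a given pair.

The slow decay found in Section 2 is shared by every feedback with finite
gain.

\begin{corollary}
If $u=Fy$, with $F\in L(H,H)$, attains a level $\gamma>0$ in (\ref{sys2}) with
$\A=A$, then
\[
\liminf_{k\to\infty}ks_k(F)\ge\frac m{4\gamma(2\gamma+1)^2}.
\]
\end{corollary}

\begin{proof}
Let $m>0$, and suppose that $Ns_{N+1}(F)<\tau/2\gamma$ for infinitely many
$N$. For these $N$ put $\mu=\tau/N$, and choose an orthogonal projection $\Pi$
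of rank at most $N$ with $\|(I-\Pi)F\|\le\mu/2\gamma$.

By causality, the gain inequality for $F$ holds on every interval $(0,t)$.
Integrating by parts, it also holds there with the weight $e^{-2\mu s}$. This
means that $F$ attains $\gamma$ for $A+\mu I$, on every interval $(0,t)$.

Now let $y'+(A+\mu I)y=w+\Pi Fy$, $y(0)=0$, and $z=(C_1y,\Pi Fy)$. In the
norms of $L^2(0,t)$ we have $\mu\|y\|\le\|w\|+\|z\|$, and therefore
\[
\|z\|\le\gamma\|w-(I-\Pi)Fy\|\le\gamma\|w\|+\tfrac12(\|w\|+\|z\|).
\]
Thus $\gamma_N(A+\mu I)\le2\gamma+1$. Theorem \ref{damp}(a) gives
$(2\gamma+1)^{-2}\le2\tau/m$, and the claim follows.
\end{proof}

\section{An example}

Let $H=L^2(0,1)$, $V=H_0^1(0,1)$, $Ay=ixy$, and let $J=-\partial_x^2$ with
Dirichlet conditions. For the regularization $A_\omega=A+\omega J$ of
\cite[Section 3]{GM}, system (\ref{sys2}) reads
\[
y_t+ixy-\omega y_{xx}=w+u,\qquad y(t,0)=y(t,1)=0 .
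\]
It describes one streamwise Fourier mode of a scalar carried by the Couette
flow, with diffusion across the channel. We assume:

\medskip
\noindent$(h)$ $C_1^*$ is compact from $Z$ to $V$, and there is no set of
positive measure on which all the functions $C_1^*\zeta$ vanish.

\medskip
\noindent This holds for every injective $C_1$ which is Hilbert-Schmidt from
$V'$ to $H$, that is, under hypothesis (1.12) of \cite{GM}.

\begin{theorem}\label{ex}
Under $(h)$ we have $m=d=1/2\pi$. Hence, for $\gamma>1$ and
$g=1-\gamma^{-2}$, every solution to (\ref{ric}) with $\Gamma=gI$ satisfies
\[
s_k(P)\sim\frac1{2\pi gk},\qquad\varepsilon_N\sim\frac1{4\pi^2g^2N}.
\]
\end{theorem}

\begin{proof}
Here $S(t)$ is multiplication by $e^{itx}$. The space $\K_0$ is invariant
under this group, so it is $L^2(\Sigma)$ for a measurable
$\Sigma\subset(0,1)$. By $(h)$, $|\Sigma|=1$ and $m=1/2\pi$.

Let $E$ be spanned by the functions $e^{i\xi x}$ with
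$\xi\in2\pi\mathbb Z\cap[-\epsilon T,(1+\epsilon)T]$, and let $0\le t\le T$.
Integrating by parts in the Fourier coefficients, we find that
$\|(I-\Pi_E)e^{itx}\varphi\|$ is at most $\|\varphi'\|/(\epsilon T)$ for
$\varphi\in V$, and at most $\|\varphi''\|/(\epsilon T)^2$ for
$\varphi\in C_c^\infty(0,1)$. It is therefore $o(1/T)$, uniformly on compact
subsets of $V$. So (\ref{E}) holds for $T$ large, and
$d\le(1+2\epsilon)/2\pi$. Theorem \ref{weyl}(c) gives the rest.
\end{proof}

Take, for instance, $C_1=J^{-1}$, the observation used in \cite[Section
5]{GM}. By \cite[(3.2)]{GM}, the diagonal operators $P_\omega^N$ constructed
there satisfy $0\le P_\omega^N\le g^{-1/2}J^{-1}$. Every weak limit of them
has singular values $O(k^{-2})$, so by Theorem \ref{ex} it does not solve
(\ref{ric}).

We finally determine how many terms any method needs for the regularized
system.

\begin{theorem}\label{visc}
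Assume $(h)$, and let $\omega\to0^+$ and $N\to\infty$ with
$\omega^{1/3}N\to\nu\in(0,\infty)$. Then
\[
\gamma_N(A_\omega)^{-2}\to\Theta(2\pi\nu),\qquad
\Theta(b):=\frac{\int_0^be^{-2s^3/3}ds}{\int_0^\infty e^{-2s^3/3}ds}.
\]
\end{theorem}

\begin{proof}
Put $T=\omega^{-1/3}$. We first bound $\gamma_N$ from below, by means of
Kelvin's shearing waves \cite{Ke}. For $\psi\in C_c^\infty(0,1)$, the function
$v=e^{-\omega t^3/3}e^{itx}\psi$ satisfies
\[
v_t+A_\omega^*v=-\omega e^{-\omega t^3/3}e^{itx}(\psi''+2it\psi').
\]
For fixed $R>0$, the integral of the norm of the right side over $(0,RT)$ is
$O(1/T)$. By Duhamel's formula, and then by density,
\begin{equation}\label{kel}
\sup_{0\le t\le RT}\|e^{-tA_\omega^*}\psi-e^{-\omega t^3/3}S(t)\psi\|\to0
\quad\text{for all }\psi\in H .
\end{equation}
Take $h_i$ from Lemma \ref{pack}, $t_0=RT$ and $f_i=h_i(\cdot-t_0)$. Then
$p_i(t_0-s)=e^{-sA_\omega^*}p_i(t_0)$, and $p_i(t_0)\to\psi_i$ by (\ref{kel})
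and dominated convergence. The function $\beta(s)=e^{-2\omega s^3/3}$ is at
least $e^{-2R^3/3}$ on $[0,t_0]$. So (\ref{close}) and (\ref{kel}) give
(\ref{prof}) for small $\omega$, and $c_0$ does not depend on $\omega$. In
Lemma \ref{test} we let $\omega\to0$, and then $\eta\to0$, $m'\to1/2\pi$ and
$R\to\infty$. We obtain $\limsup\gamma_N(A_\omega)^{-2}\le\Theta(2\pi\nu)$.

For the reverse inequality, fix $0<b<2\pi\nu$ and put $\theta=\Theta(b)$. Let
$f$ have bounded support. Since $A_\omega^*$ is a bounded perturbation of
$\omega J$, the adjoint state belongs to
$H^1(0,\infty;H)\cap L^2(0,\infty;D(J))$. It vanishes for large $t$ and solves
\begin{equation}\label{adj}
-p_t-ixp+\omega Jp=C_1^*f .
\end{equation}
We write $\mathcal N=\|f\|_2^2+\|p\|_2^2$ and fix a small $\epsilon>0$. Below,
$c$ does not depend on $f,\omega,\epsilon$, and $o(1)$ tends to zero with
$\omega$, for fixed $\epsilon$, uniformly in $f$.

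\emph{Step 1: a gradient bound.} Let $Y_0=J(J+T^2)^{-1}$. We have
$\|J^{1/2}(J+T^2)^{-1}\|\le1/2T$ and
\[
[Y_0,x]=-2T^2(J+T^2)^{-1}\partial_x(J+T^2)^{-1}.
\]
Hence $\|[Y_0,x]\|\le1/T$ and $\|Y_0C_1^*\|\le c/T$. We multiply (\ref{adj})
by $Y_0p$, take real parts and integrate. The term at $t=0$ is nonnegative, so
$\omega\int_0^\infty(Jp,Y_0p)dt\le c\mathcal N/T$. Since $J\le JY_0+T^2$,
\begin{equation}\label{grad}
\|p_x\|_2^2\le cT^2\mathcal N .
\end{equation}

\emph{Step 2: the interior.} Choose smooth real functions with
$\chi^2+\chi_1^2=1$, such that $\chi\in C_c^\infty(0,1)$ and $\chi=1$ on
$[\epsilon,1-\epsilon]$. Extend $v=\chi p$ by zero, and let $\hat v(t,\xi)$ be
its unitary Fourier transform in $x$. Then
\begin{equation}\label{four}
-\hat v_t+\hat v_\xi+\omega\xi^2\hat v=\hat\rho,\qquad
\rho=\chi C_1^*f-\omega(2\chi'p_x+\chi''p).
\end{equation}
The map $\chi C_1^*$ is compact into $H^1(\mathbb R)$. Together with
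(\ref{grad}), this gives
\begin{equation}\label{src}
T\,\|1_{\{|\xi|>\epsilon T\}}\hat\rho\|_2=o(1)\mathcal N^{1/2}.
\end{equation}
For $s\ge0$ define
\[
Y_1(s)=e^{2s^3/3}\int_0^s\big(1_{[0,b]}(r)-\theta\big)e^{-2r^3/3}dr .
\]
By the choice of $\theta$, for $s\ge b$ we have
$Y_1(s)=\theta e^{2s^3/3}\int_s^\infty e^{-2r^3/3}dr\le\theta/2s^2$. So $Y_1$
is nonnegative, bounded and Lipschitz, and
$2s^2Y_1-Y_1'=\theta-1_{[0,b]}$. Put
\[
Y(s)=\begin{cases}
Y_1(s-\epsilon),&s\ge\epsilon,\\
0,&|s|\le\epsilon,\\
\min(|s|-\epsilon,1),&s\le-\epsilon .
\end{cases}
\]
Then $2s^2Y-Y'\ge\theta-1_{[-\epsilon,b+\epsilon]}$ a.e.\ on $\mathbb R$. We
multiply (\ref{four}) by $2TY(\xi/T)\overline{\hat v}$, take real parts and
integrate. Dropping the nonnegative term at $t=0$ and using (\ref{src}), we
get
\[
\int_0^\infty\!\!\int_{\mathbb R}(2s^2Y-Y')\big|_{s=\xi/T}\,|\hat v|^2
\,d\xi\,dt\le o(1)\mathcal N .
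\]
If $Q$ is the projection of $L^2(\mathbb R)$ on the frequencies in
$[-\epsilon T,(b+\epsilon)T]$, it follows that
\begin{equation}\label{int}
\theta\|\chi p\|_2^2\le\|Q\chi p\|_2^2+o(1)\mathcal N .
\end{equation}

\emph{Step 3: the walls.} We have $\chi_1p(t)\in H_0^1(O)$, where
$O=(0,\epsilon)\cup(1-\epsilon,1)$. Let $Q_1$ project on the Dirichlet
eigenfunctions of $O$ with eigenvalues at most $T^2/\epsilon$. Its rank is at
most $\sqrt\epsilon\,T$, and by (\ref{grad})
\begin{equation}\label{wall}
\|(I-Q_1)\chi_1p\|_2^2\le\epsilon T^{-2}\|(\chi_1p)_x\|_2^2
\le(c\epsilon+o(1))\mathcal N .
\end{equation}

\emph{Step 4: the actuators.} The map
$D\varphi=(Q\chi\varphi,Q_1\chi_1\varphi)$, $\varphi\in H$, is a contraction.
By (\ref{int}) and (\ref{wall}),
\[
\theta\|p\|_2^2\le\|Dp\|_2^2+(c\epsilon+o(1))\mathcal N .
\]
Let $\Xi=2\pi\mathbb Z\cap[-2\epsilon T,(b+2\epsilon)T]$, and let $E$ be
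spanned by the range of $\chi_1Q_1$ and the functions $e^{i\xi'x}$,
$\xi'\in\Xi$. For $\epsilon$ and then $\omega$ small,
\[
\dim E\le(b+4\epsilon)T/2\pi+1+\sqrt\epsilon\,T\le N .
\]
If $\varphi\perp E$, then $Q_1\chi_1\varphi=0$. Expanding $\varphi$ in Fourier
series and using the rapid decay of $\hat\chi$, we also get
\[
\|Q\chi\varphi\|^2\le\|\varphi\|^2\sum_{\xi'\in2\pi\mathbb Z\setminus\Xi}
\int_{-\epsilon T}^{(b+\epsilon)T}|\hat\chi(\xi-\xi')|^2d\xi
=o(1)\|\varphi\|^2 .
\]
Hence $\|Dp\|_2\le\|\Pi_Ep\|_2+o(1)\|p\|_2$. Once $c\epsilon+o(1)\le1$, we
conclude that
\[
(\theta-c\epsilon-o(1))\|p\|_2^2\le\|f\|_2^2+\|\Pi_Ep\|_2^2 .
\]
The semigroup $e^{-tA_\omega}$ is exponentially stable, so Lemma \ref{dual}
gives $\liminf\gamma_N(A_\omega)^{-2}\ge\theta-c\epsilon$. It remains to let
$\epsilon\to0$ and $b\to2\pi\nu$.
\end{proof}

In conclusion, for a prescribed $\gamma>1$, the least rank of a feedback
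attaining $\gamma$ for the regularized system is
\[
\Big(\frac{\Theta^{-1}(\gamma^{-2})}{2\pi}+o(1)\Big)\,\omega^{-1/3}
\qquad\text{as }\omega\to0 .
\]
The constant is the same for all observations satisfying $(h)$, and it cannot
be lowered by using dynamic or nonlinear controllers.

\end{document}
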